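\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Nat}{\mathbb N}
\newcommand{\hK}{\hat K}
\newcommand{\hC}{\hat C}
\newcommand{\hD}{\hat D}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\imp}{\rightarrow}
\newcommand{\proj}{{\upharpoonright}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\Next}{\mathsf{next}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}

\begin{document}

\title{Axiomatisability of an asynchronous epistemic logic\\ over networks of channels}
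\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the logic of asynchronous announcements, messages are sent on one public FIFO channel, and each agent reasons as if the messages she has read were the only ones sent. Its always-validities, the formulas true after every history, have been axiomatised with an infinitary rule. We extend this semantics to finite networks of channels, each with its own audience, and to common knowledge for selected groups. We determine exactly when the always-validities are recursively axiomatisable. If messages are propositional, or are epistemic formulas about their own channel, this is so if and only if no two agents share two channels and no two members of a selected group share a channel. If messages may speak about all channels, and agents do not record the order of their readings across channels, the first condition becomes that no agent hears two channels. Always-validity is decidable in the positive cases and $\Pi^0_1$-complete in all others. In particular, with at least two agents, adding a second public channel or common knowledge to the original logic rules out every recursive axiomatisation.
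\end{abstract}

\section{Introduction}

How much does the logic of asynchronous communication depend on who can hear what? The epistemic logics of \cite{KMS,AA} separate the sending of an announcement from its reception by each agent, but they have only one channel, and everybody listens to it.

There are two notions of validity in this setting. The formulas that hold before anything has been sent are axiomatised by reduction in \cite{AA}. The formulas that hold after any history are called \emph{always-validities}. Balbiani, van Ditmarsch and Lerouvillois \cite{BDL} axiomatise them by means of a rule (R$^\ast$) that has a premise for every finite sequence of actions. They propose, as further research, to add group modalities and channels that only some agents can access. For a related asynchronous logic they again give an infinitary axiomatisation, and leave open whether a finitary one exists \cite{RAD}. We determine for which networks of channels a recursive axiomatisation of the always-validities is possible.

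Suppose that Alice and Bob follow the same news feed. When Alice wonders what Bob knows, she has to guess one number: how far he has read. If they both follow a second feed, she has to guess two numbers, and her possibilities form a grid. If instead she shares the second feed with Charlie only, she again guesses two numbers, but no other agent's knowledge depends on both. We show that this difference marks the boundary of decidability.

We keep the assumptions of \cite{AA,BDL}. Messages are true when sent. Each channel is read in the order of sending. An agent only imagines histories whose messages are those she has read, so that what we call knowledge, as in \cite{BDL}, need not be factual. With several channels we must also say what a message may be about. We treat three \emph{regimes}. In the \emph{Boolean} regime, messages are propositional. In the \emph{local} regime, they may also say who has read how much of their own channel and what is known on the basis of that channel. In the \emph{global} regime, they are arbitrary formulas. An agent remembers what she has read on each channel, but not how she interleaved the channels. This last assumption only matters in the global regime.

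Our main result is that exactly three patterns cause undecidability:
\begin{itemize}
\item two agents share two channels;
\item the language has common knowledge for a group two members of which share a channel;
\item the regime is global and some agent hears two channels.
\end{itemize}
If one of them occurs, always-validity is $\Pi^0_1$-complete, and so has no recursive axiomatisation. If none occurs, it is decidable, and finitely many premises, computable from the conclusion, suffice in a rule like (R$^\ast$). For instance, in the local regime without common knowledge, the network with a separate channel for every pair of agents is decidable, whereas a public channel together with a further channel for one pair is not.

Section~\ref{secLogic} presents the logic and Section~\ref{secMain} states the classification. Sections~\ref{secDec} and~\ref{secUndec} prove its two halves. Section~\ref{secD} gives an undecidability result for distributed knowledge, and Section~\ref{secComp} discusses related work.

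\section{The logic of asynchronous announcements over a network}\label{secLogic}

We adapt the definitions of \cite{AA,BDL} to several channels. As in \cite{KMS}, we summarise a history by its messages and a cut.

\subsection{Syntax}

\begin{definition}[Network]
A \emph{network} consists of a finite non-empty set $\A$ of agents, a finite set $\Gamma$ of channels, a non-empty \emph{audience} $\A_k\subseteq\A$ for each $k\in\Gamma$, and a possibly empty set $\G$ of \emph{groups}, which are subsets of $\A$ with at least two elements. If $a\in\A_k$, then $a$ \emph{hears} $k$ and $(a,k)$ is a \emph{port}. The set of channels that $a$ hears is $\Gamma_a$. Two distinct agents \emph{share} the channels that both hear.
\end{definition}

\begin{definition}[Language]
Let $p$ range over a countably infinite set of atoms, $G$ over $\G$, and let $(a,k)$ be a port in $\dia{a?k}$. Formulas are given by
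\[
\phi ::= p\mid\top\mid\neg\phi\mid(\phi\vee\phi)\mid\hK_a\phi\mid\hC_G\phi\mid\dia{k!\phi}\phi\mid\dia{a?k}\phi\mid @_k\phi .
\]
The formula $\psi$ in $\dia{k!\psi}$ must be a \emph{message for $k$}. In the Boolean regime these are the propositional formulas. In the local regime they are the propositional formulas and the formulas $@_k\chi$. In the global regime they are all formulas.
\end{definition}

The action $k!\psi$ sends $\psi$ on $k$, and $a?k$ lets $a$ read her next message on $k$. The formula $@_k\phi$ says that $\phi$ holds when all channels other than $k$ are disregarded. The other connectives and the duals $K_a$, $C_G$, $[k!\psi]$, $[a?k]$ are abbreviations. Note that $\dia{a?k}^j[a?k]\bot$ will say that $a$ has exactly $j$ unread messages on $k$.

\begin{definition}[History and snapshot]
A \emph{history} is a finite word of actions $k!\psi$ and $a?k$, with $\psi$ a message for $k$, in which no prefix has more occurrences of any $a?k$ than sendings on $k$. A \emph{transcript} $\sigma$ assigns to each channel $k$ a finite sequence $\sigma_k$ of messages for $k$. A \emph{cut} $c$ for $\sigma$ assigns to each port a number $c_{a,k}\le|\sigma_k|$, and we write $c_k=(c_{a,k})_{a\in\A_k}$. The pair $(\sigma,c)$ is a \emph{snapshot}. The snapshot of a history lists its messages and counts its readings. The empty snapshot is $\epsilon$, and $(\sigma,c)\proj k$ results from $(\sigma,c)$ by emptying all channels except $k$.
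\end{definition}

\begin{definition}[View relation]
We put $(\sigma,c)\triangleright_a(\sigma',c')$ if $\sigma'_k$ is empty for every $k\notin\Gamma_a$ and if, for every $k\in\Gamma_a$, $\sigma'_k$ is the prefix of $\sigma_k$ of length $c_{a,k}$ and $c'_{a,k}=c_{a,k}$.
\end{definition}

\subsection{Structures}

A \emph{model} $M=(W,\sim,V)$ has a non-empty set $W$ of states, an equivalence relation $\sim_a$ for each agent, and a valuation $V$. The classes of $\sim_a$ are the \emph{$a$-cells}. A \emph{situation} $(s,\sigma,c)$ is a state together with a snapshot. A \emph{cover} $\pi:M'\to M$ is a bounded morphism: it preserves the values of the atoms and maps each $a$-cell onto an $a$-cell.

\subsection{Semantics}

\begin{definition}[Semantics]\label{defSem}
We define executability $\bowtie$, accessibility $\to_a$ and truth simultaneously. We put $s\bowtie(\sigma,c)$ if there is a history with snapshot $(\sigma,c)$ in which every message is true at $s$ and the snapshot just before its sending. We put
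\[
(s,\sigma,c)\to_a(t,\sigma',c')\quad\text{iff}\quad s\sim_a t,\ (\sigma,c)\triangleright_a(\sigma',c')\text{ and }t\bowtie(\sigma',c').
\]
An atom $p$ is true at $(s,\sigma,c)$ iff $s\in V(p)$, and the connectives are classical. Further, at $(s,\sigma,c)$:
\begin{itemize}
\item $\hK_a\phi$ is true iff $\phi$ is true at some $\to_a$-successor;
\item $\hC_G\phi$ is true iff $\phi$ is true at the end of some non-empty path of steps $\to_a$ with $a\in G$;
\item $\dia{k!\psi}\phi$ is true iff $\psi$ is true, and $\phi$ is true once $\psi$ is appended to $\sigma_k$;
\item $\dia{a?k}\phi$ is true iff $c_{a,k}<|\sigma_k|$, and $\phi$ is true once $c_{a,k}$ is increased by one;
\item $@_k\phi$ is true iff $\phi$ is true at $s$ and $(\sigma,c)\proj k$.
\end{itemize}
\end{definition}

This is a recursion on the total number of symbols in the formula and in the messages of the transcript. Indeed, the transcripts reached by the relations $\to_a$ consist of prefixes of the $\sigma_k$, and checking their executability evaluates a message of $\sigma$ against earlier messages only.

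\begin{definition}[Validity]
A formula is \emph{valid} if it is true at $(s,\epsilon)$ for every state $s$ of every model. It is \emph{always valid} if it is true at every executable situation of every model, and \emph{$\ast$-satisfiable} if it is true at some such situation.
\end{definition}

So $\phi$ is always valid iff $[\alpha]\phi$ is valid for every history $\alpha$, where $[\alpha]$ is the sequence of boxes for the actions of $\alpha$. Take one channel heard by all agents, $\G=\emptyset$, and the global regime. Then $@_k$ is redundant and, on executable histories, our clauses are those of \cite{BDL}. The always-validities are then their set AA$^\ast$.

\subsection{Some properties of the semantics}

\begin{lemma}\label{lemBasic}\hfill
\begin{enumerate}
\item An executable situation remains executable after further readings.
\item The relation $\to_a$ is transitive. The $\to_a$-successors of a situation depend only on the $a$-cell of its state and on the messages that $a$ has read on each channel.
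\item In the Boolean and local regimes, $s\bowtie(\sigma,c)$ iff $s\bowtie(\sigma,c)\proj k$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1 and 2 are immediate. For item 3, the truth of a message for $k$ depends only on the state and on the restriction of the snapshot to $k$. Hence an execution projects to executions of the single channels, and any interleaving of such executions is an execution.
\end{proof}

Since any interleaving will do, an agent in these two regimes would learn nothing more by recording the order of her readings. In the global regime a message may be true because of another message that she has not read, and she may then have no accessible situation at all.

By a \emph{static formula} we mean a formula of propositional dynamic logic with tests whose atomic programs are the relations $\sim_a$. Static formulas are invariant under covers. Their satisfiability in our models is decidable: replace each atomic program $a$ by $(a\cup a^-)^\ast$ and use the decidability of propositional dynamic logic with converse \cite{HKT}.

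\begin{proposition}\label{propStatic}
From $(\sigma,c)$ and $\phi$ one can compute static formulas, using only atoms of $\sigma$ and $\phi$, that define in every model the sets $\{s\mid s\bowtie(\sigma,c)\}$ and $\{s\mid s,\sigma,c\vDash\phi\}$. Consequently, validity is decidable and always-validity is in $\Pi^0_1$.
\end{proposition}

\begin{proof}
We follow the recursion of Definition~\ref{defSem}. Only finitely many histories have a given snapshot, so executability is defined by a finite disjunction $\mathrm{ex}(\sigma,c)$ of conjunctions of translated messages. For $\hK_a$ and $\hC_G$, consider the finitely many snapshots whose transcripts consist of prefixes of the $\sigma_k$. Label each $\triangleright_a$-edge into $(\sigma',c')$ with the program $a\,;\mathrm{ex}(\sigma',c')?$. By Kleene's theorem, the non-empty $G$-paths between two given snapshots are described by a program, as in \cite{LCC}. We take the disjunction over all end points. The remaining cases are immediate. Finally, $\phi$ is always valid iff, for every snapshot, a computable static formula is valid.
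\end{proof}

\section{Classification of networks}\label{secMain}

\begin{definition}[Tame network]
A network is \emph{tame} for a regime if:
\begin{itemize}
\item[(T1)] no two agents share two distinct channels;
\item[(T2)] no two members of a group in $\G$ share a channel;
\item[(T3)] if the regime is global, no agent hears two distinct channels.
\end{itemize}
\end{definition}

\begin{theorem}[Classification]\label{thmMain}
Fix a network and one of the three regimes.
\begin{enumerate}
\item If the network is tame, always-validity is decidable. Moreover, from $\phi$ one can compute a finite set of histories such that $\phi$ is always valid iff $[\alpha]\phi$ is valid for every $\alpha$ in that set.
\item If the network is not tame, always-validity is $\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}

A $\Pi^0_1$-hard set is not recursively enumerable. Therefore:

\begin{corollary}
The always-validities have a sound and complete axiomatisation with a decidable set of axioms and a decidable set of finitary rule instances if and only if the network is tame.
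\end{corollary}

\begin{example}
Let $\G=\emptyset$ and let the regime be Boolean or local. Tameness then says that the bipartite graph of agents and channels has no cycle of length four. Longer cycles are allowed. A public channel together with a private channel for each agent is tame, and so is the network with one channel for each pair of agents.

The network of \cite{BDL} is tame for any number of agents, including one. With at least two agents, it ceases to be tame if we add a second public channel or a single group.
\end{example}

The two items of Theorem~\ref{thmMain} are proved in the next two sections.

\section{Decidability for tame networks}\label{secDec}

We show that a $\ast$-satisfiable formula is satisfied after a history of computably bounded length. We first describe the effect of one channel by finitely many types, and show how to shorten its sequence of messages when a type repeats. This requires passing to a cover of the model. We then use tameness to combine the channels.

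When we say that some data \emph{determine} other data, we mean by a function that does not depend on the model, the state or the number of messages.

\subsection{Logs and types}

In this subsection and the next we fix a channel with audience $B$. Let $I_m=\{0,\dots,m\}^B$, ordered componentwise, and let $x\wedge m=(\min(x_a,m))_{a\in B}$.

\begin{definition}[Log]
The \emph{log} of length $0$ on $M$ is given by $U_0(s)=I_0$ for all $s$. An \emph{update} of a log $U=(U_0,\dots,U_n)$ is a map $X$ with $X(s)\subseteq U_n(s)$. The log $U\cdot X$, of length $n+1$, extends $U$ by
\[
U_{n+1}(s)=\{x\in I_{n+1}\mid x\ge y\text{ for some }y\in X(s)\}.
\]
A state $s$ is \emph{alive at $m$} if $U_m(s)\neq\emptyset$. A log is \emph{flat} if every $U_m(s)$ is $\emptyset$ or $I_m$.
\end{definition}

Each $U_m(s)$ is upward closed in $I_m$. For $x\in I_{m+1}$, we have $x\in U_{m+1}(s)$ iff $x\wedge m\in U_{m+1}(s)$. The sets $U_{m+1}(s)\cap I_m$ are included in $U_m(s)$ and form an update that produces $U_{m+1}$. In particular, a state alive at $m+1$ is alive at $m$.

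Every sequence of messages has a log. Here $U_m(s)$ is the set of cuts with which its first $m$ messages are executable at $s$, all other channels being empty. Appending $\psi$ corresponds to the update that keeps the cuts at which $\psi$ is true, because the last sending of a history is followed only by readings. Propositional messages have flat logs.

The unread messages of an agent form a queue, which we describe up to a bounded depth. For a non-empty word $u$ over a finite alphabet, let $u^-$ be $u$ without its first letter. Define
\begin{align*}
\tau_0(u)&=\ast, \qquad R_d(u)=\{\tau_d(v)\mid v\text{ is a non-empty suffix of }u\},\\
\tau_{d+1}(u)&=\bigl(\text{first letter of }u,\ \tau_d(u^-),\ R_d(u)\bigr),
\end{align*}
where $\tau_d(u^-)$ is a special symbol if $u$ has length one. The non-empty suffixes of $u\ell$ are $\ell$ and the words $v\ell$ with $v$ a non-empty suffix of $u$. Induction on $d$ therefore gives the following, both for $\tau_d$ and for $R_d$. There are finitely many values. The value at level $d+1$ determines the value at level $d$. The value for $u$ determines the value for the image of $u$ under a given map on letters. The value for $u$, together with $\ell$, determines the value for $u\ell$.

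Now let $M$ carry a \emph{colouring} $\col$, a map from $W$ to a finite set. The \emph{static types} are
\[
\st^0(s)=\col(s),\qquad \st^{d+1}(s)=\bigl(\col(s),\ (\{\st^d(t)\mid t\sim_a s\})_{a\in\A}\bigr).
\]

\begin{definition}[Types]
Let $U$ be a log of length at least $m$, and let $s\in W$, $a\in B$ and $x\in I_m$. By recursion on $d$ we define:
\begin{align*}
L^0_a(s,m)&=\ast,\qquad L^{d+1}_a(s,m)=\{S^d(t,m)\mid t\sim_a s,\ t\text{ alive at }m\},\\
q^d_a(s,m,x)&=\text{the word }L^d_a(s,x_a)\,L^d_a(s,x_a+1)\cdots L^d_a(s,m),\\
\rho^d(s,m,x)&=\bigl(R_d(q^d_a(s,m,x))\bigr)_{a\in B},\\
Y^d(s,m)&=\{\rho^d(s,m,y)\mid y\in U_m(s)\},\\
S^d(s,m)&=\bigl(\st^d(s),\ (L^d_a(s,m))_{a\in B},\ Y^d(s,m)\bigr),\\
T^d(s,m,x)&=\bigl(S^d(s,m),\ (\tau_{d+1}(q^d_a(s,m,x)))_{a\in B}\bigr).
\end{align*}
\end{definition}

The \emph{letter} $L^d_a(s,m)$ describes the information of $a$ after $m$ messages, and $q^d_a$ is her \emph{queue}. The type $S^d$ describes a state with all its possible cuts, and tells whether it is alive. The type $T^d$ also singles out one cut. Colourings and logs are pulled back along a cover by composing with it.

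\begin{lemma}\label{lemTypes}\hfill
\begin{enumerate}
\item The number of values of $L^d_a$, $S^d$ and $T^d$ has a bound computable from $d$ and the number of colours. Types are preserved by pulling back. A type determines the corresponding types of lower level and those for a coarser colouring.
\item $\st^d(s)$ determines $S^d(s,0)$.
\item $T^d(s,m,x)$ determines $\rho^d(s,m,x)$ and whether $x_a=m$. For $j\le d$, it determines whether $x_a+j\le m$ and, if so, $L^d_a(s,x_a+j)$.
\item $S^{d+1}(s,m)$ determines $\{T^d(s,m,x)\mid x\in U_m(s)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1 and 2 follow by induction on $d$ from the properties of $\tau_d$ and $R_d$, since lowering the level or coarsening the colours acts on queues letter by letter. Item 3 is obtained by unfolding $\tau_{d+1}$. For item 4, as $U_m(s)$ is upward closed, the set of tuples $(\tau_{d+1}(q^{d+1}_a(s,m,x)))_{a\in B}$ with $x\in U_m(s)$ is the union of the products $\prod_{a\in B}y_a$ for $y\in Y^{d+1}(s,m)$. It remains to lower the level of the letters.
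\end{proof}

Given an update $X$ of a log of length $n$, we put
\[
Z^d(s)=\{\rho^d(s,n,x)\mid x\in U_{n+1}(s)\cap I_n\}.
\]

\begin{lemma}\label{lemUpdate}\hfill
\begin{enumerate}
\item $Z^d(s)$ is the set of $y\in Y^d(s,n)$ such that $y\subseteq\rho^d(s,n,x)$, componentwise, for some $x\in X(s)$.
\item $Z^d(s)$ and the letters $L^d_a(s,n+1)$ determine $Y^d(s,n+1)$.
\item Suppose that, for $x\in U_n(s)$, $T^e(s,n,x)$ determines whether $x\in X(s)$. Then $S^{d+e+1}(s,n)$ determines $S^d(s,n+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $\rho(x)$ for $\rho^d(s,n,x)$. If $x'\ge x$, the queues at $x'$ are suffixes of those at $x$, so $\rho(x')\subseteq\rho(x)$. This gives one inclusion. Conversely, let $x\in X(s)$, $x'\in U_n(s)$ and $\rho(x')\subseteq\rho(x)$. The componentwise maximum $x''$ of $x$ and $x'$ lies in $U_{n+1}(s)\cap I_n$, and $\rho(x'')=\rho(x)\cap\rho(x')=\rho(x')$.

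(2) The elements of $U_{n+1}(s)$ are obtained from those of $U_{n+1}(s)\cap I_n$ by raising an arbitrary set of coordinates to $n+1$. The queue of a raised coordinate consists of the new letter. The queue of any other coordinate is its old queue followed by the new letter.

(3) We use induction on $d$. By Lemma~\ref{lemTypes}(4), $S^{d+e+1}(s,n)$ determines the types $T^{d+e}(s,n,x)$ for $x\in U_n(s)$. Each of them gives $\rho(x)$ and tells whether $x\in X(s)$. By item 1 we obtain $Z^d(s)$. The new letters are trivial if $d=0$. If $d>0$, we obtain $L^d_a(s,n+1)$ by applying the induction hypothesis to the elements $S^{d+e}(t,n)$ of $L^{d+e+1}_a(s,n)$, and keeping the types of the states that are still alive. Item 2 concludes.
\end{proof}

\subsection{Shortening a log}

A \emph{pointed log} is a triple $\kappa=(U,s,x)$, where $U$ has some length $n$ and $x\in I_n$. We write $T^d(\kappa)$ for $T^d(s,n,x)$. It is \emph{truthful} if $x\in U_n(s)$. A \emph{step} leads from $\kappa$ to $(U\cdot X,s,x+1_F)$, where $X$ is an update, $F\subseteq\{a\mid x_a=n\}$, and $1_F$ is the characteristic vector of $F$. Thus a message is sent, and some agents who were up to date read it. A \emph{pull-back} of $\kappa$ consists of the pull-back of $U$ along a cover, a preimage of $s$, and $x$.

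The next lemma transfers a step between pointed logs of the same type. No level is lost, so it can be applied any number of times.

\begin{lemma}[Transfer Lemma]\label{lemTransfer}
Let $T^d(\kappa)=T^d(\kappa')$, and let a step lead from $\kappa$ to $\kappa_+$. Then a step leads from some pull-back of $\kappa'$ to a pointed log $\kappa'_+$ with $T^d(\kappa'_+)=T^d(\kappa_+)$. If $\kappa_+$ and $\kappa'$ are both flat, so is $\kappa'_+$. If they are both truthful, so is $\kappa'_+$.
\end{lemma}

\begin{proof}
Let $\kappa=(U,t_0,x)$ have length $n$ on $M$, let $\kappa'=(U',t'_0,x')$ have length $n'$ on $M'$, and let the step be given by $X$ and $F$.

\emph{The cover.} Let the states of $N$ be the sequences
\[
z=(t'_0,t_0)(a_1,t'_1,t_1)\cdots(a_r,t'_r,t_r)\qquad(r\ge0),
\]
where consecutive agents differ, $t'_i\sim_{a_i}t'_{i-1}$ in $M'$, and $t_i$ is a state of $M$ or a blank. If $i\ge1$ and $t_i$ is not blank, we require that $i\le d$, $a_i\in B$, $t_{i-1}$ is not blank, $t_i\sim_{a_i}t_{i-1}$, and
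\[
S^{d-i}(t_i,n)=S^{d-i}(t'_i,n').
\]
We call $r$ the \emph{height} of $z$, and call $z$ \emph{matched with $t_r$} if $t_r$ is not blank. Every $z$ that does not end with a triple for $a$ is the \emph{head} of an $a$-cell, consisting of $z$ and its extensions by one triple for $a$. These cells partition $N$. Give $z$ the valuation of $t'_r$. As blanks are always allowed, $z\mapsto t'_r$ is a cover of $M'$. We pull back the colouring and the log $U'$.

\emph{The update.} If $z$ has height $r$ and is matched with $t$, let
\[
X'(z)=\{y\in U'_{n'}(z)\mid\rho^{d-r}(z,n',y)\in Z^{d-r}(t)\}.
\]
If $z$ is unmatched, let $X'(z)=\emptyset$. In the matched case $Y^{d-r}(z,n')=Y^{d-r}(t,n)$, and $Z^{d-r}(t)$ is downward closed in this set by Lemma~\ref{lemUpdate}(1). The same lemma then gives $Z^{d-r}(z)=Z^{d-r}(t)$. Lowering the level, $Z^e(z)=Z^e(t)$ for every $e\le d-r$.

\emph{The new types.} We show by induction on $e$ that
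\[
S^e(z,n'+1)=S^e(t,n+1)\quad\text{whenever $z$ is matched with $t$ and has height at most $d-e$.}
\]
The static types agree. By Lemma~\ref{lemUpdate}(2) it suffices to compare the new letters, which are trivial if $e=0$. Let $e>0$ and $a\in B$. A member of the $a$-cell of $z$ that is alive at $n'+1$ is matched with some $u\sim_a t$, and has height at most $d-e+1$. The induction hypothesis yields $L^e_a(z,n'+1)\subseteq L^e_a(t,n+1)$.

Conversely, let $u\sim_a t$ be alive at $n+1$, and hence at $n$. The head of the $a$-cell of $z$ is matched and has some height $h\le d-e<d$. Its last states satisfy $t_h\sim_a u$ and $L^{d-h}_a(t_h,n)=L^{d-h}_a(t'_h,n')$. So there is $u'\sim_a t'_h$ with $S^{d-h-1}(u',n')=S^{d-h-1}(u,n)$. Extending the head by $(a,u',u)$ gives a member of the cell that is matched with $u$. The induction hypothesis yields the other inclusion.

\emph{The step.} Let $z_0=(t'_0,t_0)$ and $\kappa'_+=(U'\cdot X',z_0,x'+1_F)$. This is a step, since $x_a=n$ iff $x'_a=n'$. We have shown that $\kappa_+$ and $\kappa'_+$ have the same $S^d$, and so the same new letters. The queue of $a\in F$ is the new letter, and that of $a\notin F$ is the old queue followed by the new letter. Hence $T^d(\kappa'_+)=T^d(\kappa_+)$.

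If $\kappa_+$ and $\kappa'$ are flat, each $Z^{d-r}(t)$ is $\emptyset$ or $Y^{d-r}(t,n)$, so each $X'(z)$ is $\emptyset$ or $I_{n'}$. If they are truthful, then $x\in U_{n+1}(t_0)$, so $\rho^d(z_0,n',x')=\rho^d(t_0,n,x)\in Z^d(t_0)$ and $x'\in X'(z_0)$. This proves the last two claims.
\end{proof}

\begin{corollary}\label{corShort}
Let $\kappa=(U,s,x)$ be a pointed log of length $n\ge1$ on $M$. On some cover of $M$ there is a pointed log $\kappa'=(U',s',x')$ such that $s'$ is a preimage of $s$, $T^d(\kappa')=T^d(\kappa)$, and the length of $U'$ lies between $1$ and the number of values of $T^d$. Moreover, $U'_1$ is the pull-back of $U_1$, and $\kappa'$ is flat, respectively truthful, if $\kappa$ is.
\end{corollary}

\begin{proof}
For $1\le m\le n$, let $\kappa_m=((U_0,\dots,U_m),s,x\wedge m)$. A step leads from $\kappa_m$ to $\kappa_{m+1}$, and each $\kappa_m$ inherits flatness and truthfulness from $\kappa$. Start with $\kappa'=\kappa_1$. Let $m$ be the \emph{last} index with $T^d(\kappa_m)=T^d(\kappa')$. If $m=n$, stop. Otherwise transfer the step from $\kappa_m$ to $\kappa_{m+1}$, replace $\kappa'$ by the result, and repeat. The index $m$ increases strictly, so no type is met twice. A composition of covers is a cover.
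\end{proof}

\subsection{Combining the channels}

Assume from now on that the network is tame, and fix a formula $\phi$. The \emph{colour} of a state $s$ is the set of subformulas of $\phi$, including those within messages, that are true at $(s,\epsilon)$. By Proposition~\ref{propStatic}, colours are preserved by covers and do not depend on atoms outside $\phi$.

Consider a family of logs $U^k$ of lengths $n_k$, one for each channel, together with a state $s$ and a cut $c$. Every situation gives such data, with $U^k$ the log of $\sigma_k$. We write $S^d_k$ and $T^d_k$ for the types computed in $U^k$.

\begin{definition}[Signature]
A \emph{$d$-address} for $a$ is a tuple $j\in\{-,0,\dots,d\}^{\Gamma_a}$. It denotes the positions $m_k=0$ if $j_k=-$, and $m_k=c_{a,k}+j_k$ otherwise. It is \emph{in range} if $m_k\le n_k$ for all $k\in\Gamma_a$. Its \emph{content} is then
\[
\bigl\{\bigl(\st^d(t),(S^d_k(t,m_k))_{k\in\Gamma_a}\bigr)\ \big|\ t\sim_a s,\ t\text{ alive at $m_k$ in $U^k$ for all }k\in\Gamma_a\bigr\}.
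\]
The \emph{signature} $\Sigma^d$ consists of $\st^d(s)$ and, for each agent $a$, of its \emph{$a$-part}: the $d$-addresses for $a$ that are in range, with their contents.
\end{definition}

Clearly $\Sigma^{d+1}$ determines $\Sigma^d$.

\begin{lemma}\label{lemOne}
If all channels heard by $b$ are empty, $\st^{d+1}(s)$ determines the $b$-part of $\Sigma^d$. If $b$ hears $k$ and all her other channels are empty, $T^{d+1}_k(s,n_k,c_k)$ determines it. Hence, if all channels except $k$ are empty, $T^{d+1}_k(s,n_k,c_k)$ determines $\Sigma^d$.
\end{lemma}

\begin{proof}
On an empty channel $l$, only the components $-$ and $0$ are in range, all states are alive, and $S^d_l(t,0)$ is determined by $\st^d(t)$. This gives the first claim. In the second case it shows that the content of an address is determined by the letter $L^{d+1}_b(s,m_k)$ of $U^k$. That letter, and whether the address is in range, are given by items 2 and 3 of Lemma~\ref{lemTypes}.
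\end{proof}

\begin{lemma}\label{lemAccess}
The signature $\Sigma^{d+2}$ of a situation determines the set of signatures $\Sigma^d$ of its $\to_a$-successors.
\end{lemma}

\begin{proof}
Let the situation be $(s,\sigma,c)$, and let $m_k=c_{a,k}$ for $k\in\Gamma_a$. All successors have the same transcript, which is empty outside $\Gamma_a$. A successor is given by a state $t\sim_a s$ and by an \emph{independent} choice, for each $k\in\Gamma_a$, of a cut $x_k\in U^k_{m_k}(t)$ whose $a$-coordinate is $m_k$. This follows from Lemma~\ref{lemBasic}(3) in the Boolean and local regimes, and from (T3) in the global regime.

Consider the content of the address $(0,\dots,0)$ for $a$ in $\Sigma^{d+2}$. By items 3 and 4 of Lemma~\ref{lemTypes}, it determines the set of tuples
\[
\bigl(\st^{d+1}(t),\ (T^{d+1}_k(t,m_k,x_k))_{k\in\Gamma_a}\bigr)
\]
that arise from successors. By (T1), an agent $b\ne a$ hears at most one channel in $\Gamma_a$. So, by Lemma~\ref{lemOne}, such a tuple determines the $b$-part of the signature of the successor. In its $a$-part, the addresses in range are those in $\{-,0\}^{\Gamma_a}$, and they have the same contents as at $(s,\sigma,c)$.
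\end{proof}

\begin{lemma}[Signature Lemma]\label{lemSig}
For every subformula $\chi$ of $\phi$ one can compute a number $\rk(\chi)$ such that $\Sigma^{\rk(\chi)}$ determines the truth value of $\chi$ at all situations, executable or not.
\end{lemma}

\begin{proof}
We proceed by induction. Atoms and $\top$ have rank $0$, and for the connectives we take the maximum. In the remaining cases let $d=\rk(\chi)$.
\begin{itemize}
\item Case $\hK_a\chi$. By Lemma~\ref{lemAccess}, rank $d+2$ suffices.

\item Case $\hC_G\chi$. By (T2), a step $\to_a$ followed by a step $\to_b$, for distinct $a,b\in G$, leads to the empty snapshot. There every state is executable and accessibility is given by the relations of the model. Since $\to_a$ is transitive, $\hC_G\chi$ holds iff, for some $a\in G$, there is a $\to_a$-successor $(t,\sigma',c')$ with the following property: either $\chi$ is true there, or $\hC_G\chi\in\col(u)$ for some $b\in G\setminus\{a\}$ and $u\sim_b t$. The signature $\Sigma^{d+1}$ of the successor determines this property. So rank $d+3$ suffices.

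\item Case $\dia{a?k}\chi$. The addresses in range of $\Sigma^{d+1}$ tell whether the reading is possible. The reading shifts by one the numerical $k$-components of the addresses for $a$, and changes nothing else. So rank $d+1$ suffices.

\item Case $@_k\chi$. An address in range after the restriction has components $-$ or $0$ on the channels other than $k$. It behaves as the old address with $-$ on all these channels. So rank $d$ suffices.

\item Case $\dia{k!\psi}\chi$. Let $e=\rk(\psi)$, so that $\Sigma^e$ tells whether $\psi$ can be sent. Sending it changes only $U^k$. The update is given by the truth of $\psi$ at situations whose other channels are empty, which is determined by $T^{e+1}_k$ by Lemma~\ref{lemOne}. By Lemma~\ref{lemUpdate}(3), $S^{d+e+2}_k(t,n_k)$ determines $S^d_k(t,n_k+1)$. The addresses that were in range keep their contents. An address comes into range iff it was out of range and decreasing its $k$-component by one gives an address that was in range. It then has $m_k=n_k+1$, and its content is determined by the content of that old address at level $d+e+2$. So rank $d+e+2$ suffices.\qedhere
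\end{itemize}
\end{proof}

It remains to turn logs back into messages. Take distinct atoms $p_{k,i,x}$ outside $\phi$ and put
\[
\gamma_{k,i}=\bigvee_{x\in\{0,\dots,i-1\}^{\A_k}}\Bigl(p_{k,i,x}\wedge\bigwedge_{a\in\A_k}\dia{a?k}^{\,i-1-x_a}[a?k]\bot\Bigr).
\]
When $i-1$ messages have been sent on $k$ and the cut on $k$ is $x$, this formula has the truth value of $p_{k,i,x}$. A transcript is \emph{generic} if its $i$-th message on each channel $k$ is
\[
p_{k,i,(0,\dots,0)},\qquad @_k\gamma_{k,i},\qquad\text{or}\qquad\gamma_{k,i}\vee\bigvee_{l\ne k,\ a\in\A_l}\dia{a?l}\top,
\]
in the Boolean, local and global regime respectively.

\begin{proposition}\label{propShort}
One can compute a number $N$ such that, if $\phi$ is $\ast$-satisfiable, then it is true at an executable situation whose transcript is generic and has at most $N$ messages on each channel.
\end{proposition}

\begin{proof}
Let $\phi$ be true at the executable situation $(s,\sigma,c)$, with logs $U^k$, and let $d=\rk(\phi)$. One of the following holds.
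\begin{itemize}
\item[(a)] Every $(U^k,s,c_k)$ is truthful.
\item[(b)] The regime is global, at least two logs have positive length, and $s$ is alive at $1$ in one of them.
\end{itemize}
Indeed, (a) holds in the Boolean and local regimes by Lemma~\ref{lemBasic}(3), and by definition if at most one channel is used. Otherwise (b) holds, since the very first message of an execution is true at $(s,\epsilon)$.

\emph{Shortening.} We treat the non-empty channels one after another. To treat $k$, refine the colour of each state $t$ by the types $S^d_l(t,m)$, for all ports $(b,l)$ with $l\ne k$ and all components in $\{-,0,\dots,d\}$ that denote a position $m\le n_l$ for this port. These types are computed with the original colouring, so the number of refined colours has a computable bound. Apply Corollary~\ref{corShort} to $(U^k,s,c_k)$, at level $d+1$ and with the refined colouring. Pull the other logs back along the resulting cover and keep their cuts. By Lemma~\ref{lemTypes}(1), the refined colours still list the types on the other channels.

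This operation preserves $\Sigma^d$. The static type, and the $a$-part for $a\notin\A_k$, are preserved by pulling back. Let $a\in\A_k$. The content of an address for $a$ is determined by the refined letter $L^{d+1}_a(s,m_k)$ of $U^k$: each of its elements gives $S^d_k(t,m_k)$ and, through the colour of $t$, the types of $t$ on the other channels. These letters, and the $k$-components in range, are determined by the refined type $T^{d+1}_k$, which is unchanged.

The operation also preserves flatness, (a), (b) and the lengths of the other logs. So we end with logs of computably bounded length and the same signature $\Sigma^d$. We again call the data $U^k$, $s$ and $c$.

\emph{Realising.} Make $p_{k,i,x}$ true at $t$ iff $x\in U^k_i(t)$. This does not change the original colours. Let $\sigma'$ be the generic transcript with the same lengths as the logs. By induction on the number of messages, the log of $\sigma'_k$ is $U^k$. In the Boolean regime this uses flatness. In the global regime it uses that the extra disjunct is false when the other channels are empty. By Lemma~\ref{lemSig}, $\phi$ is true at $(s,\sigma',c)$.

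This situation is executable. In case (a), execute the channels one after another; the truth of $\gamma_{k,i}$ does not depend on the other channels. In case (b), let $s$ be alive at $1$ in $U^k$. Send the first message on $k$, then all messages on the other channels, then the remaining messages on $k$, and only then perform the readings. Every message but the first is true because some message is waiting on another channel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}(1)]
Apply Proposition~\ref{propShort} to $\neg\phi$. Only finitely many histories have a generic transcript with at most $N$ messages per channel, and $\phi$ is always valid iff $[\alpha]\phi$ is valid for each of them. Validity is decidable by Proposition~\ref{propStatic}.
\end{proof}

\section{Undecidability for the other networks}\label{secUndec}

A \emph{tile system} consists of a finite set $D$, relations $\Hor,\Ver\subseteq D^2$, and tiles $d_0,d_1\in D$. A \emph{tiling} of a subset of $\Nat^2$ assigns tiles to its points so that the tiles at $(i,j)$ and $(i+1,j)$ are related by $\Hor$, and those at $(i,j)$ and $(i,j+1)$ by $\Ver$. We use two problems.
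\begin{description}
\item[Rectangle.] Is there a tiling of some $\{0,\dots,m\}\times\{0,\dots,n\}$ with $d_0$ at $(0,0)$ and $d_1$ at $(m,n)$?
\item[Strip.] Is there a tiling of some $\Nat\times\{0,\dots,n\}$ with $d_0$ at $(0,0)$ and $d_1$ at $(0,n)$?
\end{description}
Both are $\Sigma^0_1$-hard by the standard encoding of a Turing machine, in which rows are successive configurations and the corner tiles force the borders, the initial row and a halting last row (see \cite{Boas} for this encoding). We reduce them to $\ast$-satisfiability. No reduction uses $@_k$.

For Rectangle, we mark the last column and the last row. Let $E$ be the set of triples $(d,r,h)\in D\times\{0,1\}^2$ such that $r=h=1$ implies $d=d_1$. Put $e\,\Hor\,f$ if the tiles of $e$ and $f$ are related by $\Hor$ and their bits $h$ agree. Put $e\,\Ver\,f$ if their tiles are related by $\Ver$ and their bits $r$ agree. A solution of Rectangle gives a \emph{marked tiling} $e(i,j)\in E$, with $r=1$ iff $i=m$, and $h=1$ iff $j=n$.

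Suppose we are given formulas $\mu_e$ for $e\in E$, two distinct ports, and a positive number called the \emph{stride}. Let $\Diamond_1$ and $\Diamond_2$ be the diamonds for that many readings at the first and at the second port. Define the mutually exclusive \emph{labels} $\lambda_e=\mu_e\wedge\bigwedge_{f\ne e}\neg\mu_f$. Let $\init$ be the disjunction of the $\lambda_e$ whose tile is $d_0$, and let
\[
\xi=\bigwedge_{e=(d,0,h)}\Bigl(\lambda_e\imp\Diamond_1\bigvee_{e\,\Hor\,f}\lambda_f\Bigr)\ \wedge\bigwedge_{e=(d,r,0)}\Bigl(\lambda_e\imp\Diamond_2\bigvee_{e\,\Ver\,f}\lambda_f\Bigr).
\]

\begin{lemma}[Grid Lemma]\label{lemGrid}
Suppose that $\init$ is true at a situation, and that $\xi$ is true there and after any further readings at the two ports. Then Rectangle has a solution.
\end{lemma}

\begin{proof}
Readings commute. Let $(i,j)$ be the situation reached by $i$ strides at the first port and $j$ at the second, if it exists. The transcript is finite, so $\xi$ provides labels along $(0,0),(1,0),\dots$ up to a first point $(m,0)$ with $r=1$. Likewise it provides labels up to a first point $(0,n)$ with $h=1$. By induction on $i+j$, every $(i,j)\le(m,n)$ has a label, with $r=1$ iff $i=m$ and $h=1$ iff $j=n$: the bit $h$ is inherited from the left, and the bit $r$ from below. By $\xi$ and the exclusiveness of labels, neighbours match. The tile at $(m,n)$ is $d_1$ by the definition of $E$.
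\end{proof}

In the models below, cells that are not mentioned are singletons, and atoms are true only where stated.

\begin{proposition}\label{propT1}
If (T1) fails, $\ast$-satisfiability is $\Sigma^0_1$-hard in each regime.
\end{proposition}

\begin{proof}
Let $a$ and $b$ share channels $1$ and $2$. Take the ports $(b,1)$ and $(b,2)$, stride one, and
\[
\mu_e=\hK_b(q_e\wedge K_a\neg z),\qquad\Theta=\hK_a\init\wedge K_a\xi .
\]
The $\to_a$-successors of a situation are closed under readings by $b$. So, if $\Theta$ is $\ast$-satisfiable, Lemma~\ref{lemGrid} gives a solution of Rectangle.

Conversely, take a marked tiling. The model has a state $s$ and, for $(i,j)\le(m,n)$, states $u_{ij}$, $v_{ij}$ (if $i\ge1$) and $w_{ij}$ (if $j\ge1$). The state $s$ and all $u_{ij}$ form a $b$-cell. The states with index $ij$ form an $a$-cell. The atom $q_{e(i,j)}$ is true at $u_{ij}$, and $z$ is true at all $v_{ij}$ and $w_{ij}$. The messages are fresh atoms. On channel $1$ there are $m$ of them, and the $i$-th is false exactly at the states $v_{ij}$ and $u_{i-1,j}$. On channel $2$ there are $n$, and the $j$-th is false exactly at the states $w_{ij}$ and $u_{i,j-1}$. Send all of them at $s$ and let $a$ read them.

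Consider a $\to_a$-successor in which $b$ has read $(i,j)$ messages. Then $b$ considers $u_{i'j'}$ possible iff $(i',j')\ge(i,j)$, and there he allows $a$ to have read any numbers $(i'',j'')\le(i,j)$ of messages. The formula $K_a\neg z$ holds at $u_{i'j'}$ iff $(i'',j'')\ge(i',j')$. These inequalities can be met iff $(i',j')=(i,j)$. So $\mu_e$ holds iff $e=e(i,j)$, and $\Theta$ is true.
\end{proof}

With common knowledge, one dimension of the grid is supplied by the model, and one channel is enough.

\begin{proposition}\label{propT2}
If (T1) holds and (T2) fails, $\ast$-satisfiability is $\Sigma^0_1$-hard in each regime.
\end{proposition}

\begin{proof}
Let $a,b\in G\in\G$ share the channel $k$, which we omit from the reading modalities. We reduce Strip. For $d\in D$ let $\mu_d=\hK_b(q_d\wedge K_a\neg z)$ and $\lambda_d=\mu_d\wedge\bigwedge_{d'\ne d}\neg\mu_{d'}$. With further atoms $p$, $p'$ and $o$, put
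\begin{align*}
\Next\,\psi={}&\hK_b\bigl(p'\wedge[a]\bot\wedge\hK_a(p\wedge[b]\bot\wedge\psi)\bigr),\\
\zeta={}&\Bigl(\bigvee_{d\in D}\lambda_d\Bigr)\wedge\Next\,\top\wedge\bigl((o\wedge K_b[a]\bot)\imp\lambda_{d_0}\bigr)\\
&\wedge\bigwedge_{(d,d')\notin\Hor}\neg(\lambda_d\wedge\Next\,\lambda_{d'})\wedge\bigwedge_{(d,d')\notin\Ver}\neg(\lambda_d\wedge\dia b\lambda_{d'}),\\
\Theta={}&\hK_a\hK_b\bigl(o\wedge p\wedge[a]\bot\wedge\lambda_{d_1}\wedge C_G(p\imp\zeta)\bigr).
\end{align*}

Suppose that $\Theta$ is true somewhere. By (T1), its first two diamonds lead to an executable situation in which all channels except $k$ are empty. Let $s_0$ be its state and $n$ its number of messages; both agents have read them all. For $t$ alive at $n$ and $j\le n$, let $[t,j]$ be the situation at $t$ in which the first $j$ messages have been sent and read by the whole audience. For $j\ge1$, let $[t,j]'$ be the same except that $b$ has read only $j-1$. All these situations are executable, by the properties of logs, and
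\[
[t,j]\to_a[t,j]'\to_b[t,j-1].
\]
The situation $[s_0,n]$ is in the scope of $C_G$. Repeated use of $\Next\,\top$ gives a chain $s_0\sim_b s'_0\sim_a s_1\sim_b s'_1\sim_a\cdots$ of states alive at $n$, with $p$ true at each $s_i$ and $p'$ at each $s'_i$. Hence $\zeta$ is true at all $[s_i,j]$ and $[s_i,j]'$.

Put at $(i,j)$ the tile whose label is true at $[s_i,j]$. The chain witnesses $\Next$ at every $j$, so $\Hor$ is respected. By Lemma~\ref{lemBasic}(2), labels depend only on the $b$-cell and on what $b$ has read. So $\zeta$ at $[s_i,j+1]'$ shows that $\Ver$ is respected, and the tile at $(0,n)$ is $d_1$. The tile at $(0,0)$ is $d_0$, because $K_b[a]\bot$ holds at the empty snapshot.

Conversely, take a tiling $d(i,j)$ of $\Nat\times\{0,\dots,n\}$ as in Strip. The model has states $s_i$, $s'_i$, $u_{ij}$ for $0\le j\le n$, and $v_{ij}$ for $1\le j\le n$. Its $b$-cells are the sets $\{s_i,s'_i,u_{i0},\dots,u_{in}\}$, and its $a$-cells are the sets $\{s'_i,s_{i+1}\}$ and $\{u_{ij},v_{ij}\}$. Make $o$ true at $s_0$, $p$ at $s_i$, $p'$ at $s'_i$, $q_{d(i,j)}$ at $u_{ij}$, and $z$ at $v_{ij}$. Send $n$ fresh atoms at $s_0$, the $j$-th being false exactly at the states $v_{ij}$ and $u_{i,j-1}$, and let the audience read them.

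Every situation in the scope of $C_G$ has a prefix of this transcript. Consider one at $s_i$ in which $b$ has read $j$ messages. As in Proposition~\ref{propT1}, its label is that of $d(i,j)$. The operator $\Next$ leads exactly to situations at $s_{i+1}$ in which $b$ has read $j$ messages, and there is such a situation. Finally, $K_b[a]\bot$ holds iff $j=0$. So $\zeta$ holds there, and $\Theta$ is true.
\end{proof}

In the global regime a single agent suffices. She does not know at which cut a message was sent, so a message can be used to quantify over her own cuts.

\begin{proposition}\label{propT3}
If (T3) fails, $\ast$-satisfiability is $\Sigma^0_1$-hard.
\end{proposition}

\begin{proof}
Let $\Gamma_a=\{1,\dots,l\}$ with $l\ge2$. Take the ports $(a,1)$ and $(a,2)$, stride two, and $\mu_e=\hK_a q_e$. Let $\theta=o\vee(p\wedge\init)$ and $\theta'=o\vee\neg\xi$, and put
\[
\Theta=\dia{1!\theta}\cdots\dia{l!\theta}\dia{a?1}\cdots\dia{a?l}\Bigl(\bigwedge_{k=1}^{l}[a?k]\bot\wedge\hK_a\neg o\wedge\dia{1!\theta'}\dia{a?1}K_a o\Bigr).
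\]

Suppose that $\Theta$ is true somewhere. After the first $2l$ actions, $a$ has read everything on her channels. So the transcript $\sigma$ of her view ends with $\theta$ on each of them. By $\hK_a\neg o$, it has an execution at a state $t$ of her cell where $o$ is false. The last message sent in that execution is a copy of $\theta$. Let $c$ be the cut at which it is sent. Then $\init$ was true at that moment and, by Lemma~\ref{lemBasic}(2), it is true at the executable situation $(t,\sigma,c)$. If $\xi$ were false after zero or more further readings by $a$, then $\theta'$ could be sent there on channel $1$, and $a$ could read everything. This contradicts the last conjunct. So Lemma~\ref{lemGrid} applies.

Conversely, take a marked tiling. The model is a single $a$-cell with states $s_o$, $s_p$, $s_z$ and $s_e$ for $e\in E$, at which $o$, $p$, $z$ and $q_e$ respectively are true. Let $P_e$ be the set of $(i,j)\le(2m+1,2n+1)$ such that $i$ is even, or $j$ is even, or both are odd and $e=e(\frac{i-1}2,\frac{j-1}2)$. We use $2m+1$ \emph{initial messages} on channel $1$, of which the $i$-th is
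\[
\neg z\wedge\hK_a z\wedge\bigwedge_{e\in E}\Bigl(q_e\imp\bigvee_{j\,:\,(i,j)\in P_e}\dia{a?2}^j[a?2]\bot\Bigr),
\]
and, symmetrically, $2n+1$ initial messages on channel $2$. These messages and $\theta$ are false at $s_z$. Hence $\hK_a z$ says that $a$ has read nothing, and in every execution all initial messages precede her first reading.

The first $i$ and $j$ initial messages of the two channels are executable at $s_e$ iff a path of unit steps to the right and upwards leads from $(0,0)$ to $(i,j)$ within $P_e$. Since $P_e$ contains all even rows and columns, this holds iff $(i,j)\in P_e$. Also, $\theta$ is false at every $s_e$. As $E$ has at least two elements, $\lambda_e$ therefore holds iff $a$ has read no copy of $\theta$ and has read $(2i+1,2j+1)$ initial messages, for some $(i,j)$ with $e=e(i,j)$. Consequently $\xi$ is true at every cut once all initial messages have been sent.

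Send the initial messages at $s_o$ and let $a$ read them. We check $\Theta$. Both $\theta$ and $\theta'$ are true at $s_o$. The conjunct $\hK_a\neg o$ is witnessed by $s_p$: send the initial messages, let $a$ read one on each of the channels $1$ and $2$, send the copies of $\theta$, and let her read the rest. For the last conjunct, only $s_p$ needs to be excluded. In an execution at $s_p$, the message $\theta'$ follows a copy of $\theta$, which requires that $a$ has read something. So it follows all initial messages. Then $\xi$ is true and $\theta'$ is false, so no such execution exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}(2)]
If the network is not tame, one of Propositions~\ref{propT1}--\ref{propT3} applies. As $\neg\Theta$ is always valid iff $\Theta$ is not $\ast$-satisfiable, always-validity is $\Pi^0_1$-hard. It is in $\Pi^0_1$ by Proposition~\ref{propStatic}.
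\end{proof}

\section{The case of distributed knowledge}\label{secD}

Distributed knowledge is the group modality explicitly proposed in \cite{BDL}. We do not classify the networks for it, but the Grid Lemma already gives a negative result for one public channel. We let the members of a group pool the messages they have read. Thus $\hD_G\phi$ is true at $(s,\sigma,c)$ iff $\phi$ is true at some executable $(t,\sigma',c')$ such that $t\sim_a s$ and $c'_a=c_a$ for all $a\in G$, and $\sigma'$ is the prefix of $\sigma$ of length $\max_{a\in G}c_a$.

\begin{proposition}
Consider one channel heard by three agents, and add $\hD_G$ for all pairs $G$. In each regime, always-validity is $\Pi^0_1$-hard.
\end{proposition}

\begin{proof}
Call the agents $1$, $2$ and $3$, and write $[1]$ for the reading box of agent $1$. Take the ports of agents $1$ and $2$, stride one, $\Theta=\hK_3\init\wedge K_3\xi$, and
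\[
\mu_e=\hD_{\{1,2\}}\Bigl(q_e\wedge K_3[1]\bot\wedge\bigwedge_{a\in\{1,2\}}\bigl(\hD_{\{a,3\}}p\wedge\neg\hD_{\{a,3\}}z\bigr)\Bigr).
\]
If $\Theta$ is $\ast$-satisfiable, Rectangle has a solution, as in Proposition~\ref{propT1}.

Conversely, given a marked tiling, take states $s$, $u_{ij}$, $v^a_{ij}$ and $w^a_{ij}$ for $(i,j)\le(m,n)$ and $a\in\{1,2\}$, omitting $v^1_{0j}$ and $v^2_{i0}$. For $a\in\{1,2\}$, the state $s$ and all $u_{ij}$, $v^a_{ij}$, $w^a_{ij}$ form an $a$-cell. The states with index $ij$ form a $3$-cell. Make $q_{e(i,j)}$ true at $u_{ij}$, $z$ at $v^a_{ij}$, and $p$ at $w^a_{ij}$. Send $\max(m,n)$ fresh atoms at $s$ and let agent $3$ read them. The state $v^1_{ij}$ falsifies only message $i$, and $w^1_{ij}$ only message $i+1$, if it exists. The same holds for $v^2_{ij}$ and $w^2_{ij}$ with $j$ in place of $i$. The other states falsify no message.

At $u_{ij}$, the formula $K_3[1]\bot$ says that agent $3$ has read nothing. In that case the two remaining conjuncts say that agent $1$ has read exactly $i$ messages and agent $2$ exactly $j$. Hence $\mu_e$ holds at $s$ iff these two agents have read $(i,j)\le(m,n)$ messages with $e=e(i,j)$. So $\Theta$ is true.
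\end{proof}

\section{Comparison to other works}\label{secComp}

\paragraph*{Asynchronous announcements.}
The view relation and the two notions of validity come from \cite{AA}, and Proposition~\ref{propStatic} adapts the reduction given there. That reduction treats one history at a time. The rule (R$^\ast$) of \cite{BDL} collects all histories, and Theorem~\ref{thmMain} says exactly when a computable finite selection of them is enough. The knowledge modality of \cite{KMS} also ranges over unread messages. Our theorem does not address that semantics: Lemma~\ref{lemAccess} relies on a view containing only messages that have been read.

\paragraph*{Channels and topologies.}
Communication within the groups of a hypergraph is studied in \cite{AWZ}, where the members of a group receive a message simultaneously. Classifications by topology are familiar from communicating automata. For finite-state processes linked by FIFO queues, reachability is decidable exactly for the topologies without undirected cycles \cite{LMP}. Our boundary in the Boolean and local regimes is different, since only cycles of length four matter. A sequence of nested views retains only the channels heard by all agents in the sequence, so a long cycle cannot carry messages around.

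\paragraph*{Knowledge and time.}
Halpern and Vardi \cite{HV} showed that common knowledge makes temporal epistemic logic with perfect recall highly undecidable. Proposition~\ref{propT2} uses their idea of a grid with an epistemic and a temporal direction. Proposition~\ref{propT1} is akin to the undecidability of products of linear modal logics \cite{RZ}. In our setting atoms never change their value, so the labels have to be produced by messages that eliminate states. On the decidable side, a flat log resembles a product with expanding domains read backwards \cite{GKWZ}. Our nested types are in the spirit of the $k$-trees of van der Meyden \cite{Meyden}, and the $\tau_d$ are the usual types for temporal logic with `next' and `eventually' (compare \cite{EVW}). The cover in Lemma~\ref{lemTransfer} is an amalgamation of the kind that underlies forgetting in multi-agent S5 \cite{FLD}. Here it must also preserve the unbounded queues and the sets of cuts that messages leave possible.

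\section{Conclusion and future research}

We extended asynchronous announcements to finite networks of channels and, for three kinds of messages, classified the networks whose always-validities are recursively axiomatisable. These are the tame networks, for which always-validity is decidable. For all others it is $\Pi^0_1$-complete.

Several questions remain. Our bound on the length of histories is non-elementary, and we have not determined the complexity of the tame cases or given a Hilbert system for them that avoids this bound. Proposition~\ref{propT3} uses that an agent does not record the order of her readings across channels, and we do not know the boundary in the global regime if she does. Finally, it would be of interest to extend the classification to distributed knowledge and to modalities for arbitrary reception.

\end{document}
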